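# The Membership Problem for Graphoids Generated by Several Undirected Graphs: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $G_1,\dots,G_k$ be undirected graphs, with possibly different vertex sets, over a total of $n$ variables. Let $M$ be the closure of their separation statements under the five graphoid axioms. Paz and Schulhoff decided membership in $M$ in polynomial time for $k=2$. Call the list of graphs *laminar* if, for any two variables, the sets of graphs in which they occur are nested or disjoint. Every list of two graphs is laminar. We prove the following.

1. For a laminar list of any length, with arbitrary edges, membership in $M$ can be decided in time $O(kn^2+n^3)$.

2. For three graphs with vertex sets $C\cup D$, $C$ and $D$, where $C$ and $D$ are disjoint, membership in $M$ is EXPTIME-complete.

Consequently, for every fixed pattern of permitted overlaps between the vertex sets, membership is polynomial if the pattern is laminar and EXPTIME-complete otherwise.

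## 1. Preliminaries & Motivation

Let $U$ be a finite set of variables. A *triplet* $(X,Z,Y)$ consists of pairwise disjoint subsets of $U$, with $X$ and $Y$ nonempty, and is read "$X$ is independent of $Y$ given $Z$". Juxtaposition of sets denotes union. A set of triplets is a *graphoid* [10] if it is closed under the following axioms.

| | | |
|---|---|---|
| (1) | $(X,Z,Y)\to(Y,Z,X)$ | Symmetry |
| (2) | $(X,Z,YW)\to(X,Z,Y)$ | Decomposition |
| (3) | $(X,Z,YW)\to(X,ZY,W)$ | Weak Union |
| (4) | $(X,Z,Y)\wedge(X,ZY,W)\to(X,Z,YW)$ | Contraction |
| (5) | $(X,ZY,W)\wedge(X,ZW,Y)\to(X,Z,YW)$ | Intersection |

An undirected graph *represents* $(X,Z,Y)$ if its vertex set contains $XYZ$ and every path from $X$ to $Y$ meets $Z$. When knowledge about different sets of variables is recorded in different graphs, the axioms produce triplets that none of the graphs represents. The **membership problem** asks whether a given triplet can be derived from those represented in a given list of graphs.

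Two earlier results are closest to ours.

> For two graphs, the membership problem is solvable in polynomial time, although exponentially many graphs may be needed to represent the closure (Paz and Schulhoff [9]).
>
> For a sequence of graphs in which each is a subgraph of the next, the closure can be recorded in one annotated graph and read from it by a membership algorithm (Paz, Geva and Studený [8]).

If contraction is dropped, the problem is polynomial for any number of graphs [7]. If intersection is dropped, Shachter [12] gives a complete graphical calculus of exponential cost, and Matúš [6] shows that derivations from a list of triplets may need exponential length. Probabilistic implication is a different question from derivability, and Li [4] shows that it is undecidable for two Bayesian networks. This paper concerns derivability under (1)–(5) only.

Our purpose is to determine for which overlaps of the vertex sets the theorem of [9] remains true. Sections 4 and 5 extend it to all laminar lists (Theorem 5.4). These include both cases quoted above, all lists with nested vertex sets regardless of their edges, and more generally all lists whose vertex sets are paths starting at the roots of a forest. Sections 6 and 7 show that three graphs already give an EXPTIME-complete problem (Theorem 7.1). Section 8 combines the two results into a classification of all overlap patterns (Theorem 8.1). In particular, no polynomial algorithm handles three arbitrary graphs, and this conclusion needs no unproved complexity assumption.

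## 2. Notations and Definitions

The input graphs are $G_1,\dots,G_k$, with vertex sets $V_1,\dots,V_k$, some of which may be empty. We put $U=\bigcup V_i$ and $n=|U|$. The least graphoid containing all triplets represented in these graphs is $CL(G_1,\dots,G_k)$.

For $v\in U$ let $I(v)=\{i: v\in V_i\}$. A family of sets is *laminar* if any two of its members are nested or disjoint. The list of graphs is laminar if the family $\{I(v):v\in U\}$ is.

For graphs on the same vertex set, $\subseteq$ denotes inclusion of edge sets. The set of neighbors of $w$ in $G$ is $N_G(w)$.

Let $S$ be a set of vertices of a graph $J$. The *marginal graph* $J^S$ has vertex set $S$, and $ab$ is an edge of it if $J$ has a path from $a$ to $b$ with no interior vertex in $S$. By considering a shortest path from $X$ to $Y$ that avoids $Z$, one sees that for $XYZ$ contained in the vertex set of $J$,

$$J\text{ represents }(X,Z,Y)\iff J^{XYZ}\text{ has no edge between }X\text{ and }Y. \tag{2.1}$$

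Compare the restriction lemma of [9].

A *system* $\Gamma$ assigns to every $S\subseteq U$ a graph $\Gamma_S$ with vertex set $S$. We write $N_S(w)$ for the set of neighbors of $w$ in $\Gamma_S$. The system is *coherent* if the following holds for all $S$ and all distinct $a,b,c\in S$:

> If $ab$ is an edge of exactly one of $\Gamma_S$ and $\Gamma_{S-c}$, then $c$ is adjacent in $\Gamma_S$ to both $a$ and $b$.

## 3. Preliminary Lemmas

The first two lemmas put known facts into the form we need. They correspond to the description of graphoids by elementary triplets [5, 11] and by families of graphs [7, 10]. Proofs are included for completeness.

**Lemma 3.1:** Let $\Gamma$ be coherent and let $R\subseteq S$.

(a) If $w\in S-R$ and $N_S(w)\cap R=\emptyset$, then $N_{S-R}(w)=N_S(w)$.

(b) $\Gamma_{S-R}\subseteq(\Gamma_S)^{S-R}$.

**Proof:** Remove the elements of $R$ one at a time. Removing a non-neighbor of $w$ changes no edge at $w$, which gives (a). An edge $ab$ created by removing $c$ replaces the path $a,c,b$, which gives (b). □

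**Lemma 3.2:** Graphoids $M$ and coherent systems $\Gamma$ are in one-to-one correspondence, by the rule

$$(X,Z,Y)\in M\iff \Gamma_{XYZ}\text{ has no edge between }X\text{ and }Y. \tag{3.1}$$

**Proof:** Given $M$, let $ab$ be a nonedge of $\Gamma_S$ when $(a,S-a-b,b)\in M$. Weak union gives the forward direction of (3.1). Intersection gives the converse, by induction on $|X|+|Y|$.

For coherence, suppose that $ac$ is a nonedge of $\Gamma_S$, and put $K=S-\{a,b,c\}$, so that $(a,Kb,c)\in M$. Either of $(a,K,b)$ and $(a,Kc,b)$ then yields $(a,K,bc)$, by contraction or intersection respectively. That triplet yields both of them. So $ab$ has the same status in $\Gamma_S$ and $\Gamma_{S-c}$.

Conversely, let $\Gamma$ be coherent and define $M$ by (3.1). Axioms (1), (3) and (5) each concern a single graph and are immediate. The premises of (2) and of (4) imply that $\Gamma_{XYZW}$ has no edge between $X$ and $W$. By Lemma 3.1(a), the vertices of $X$ then have the same neighbors in $\Gamma_{XYZW}$ and in $\Gamma_{XYZ}$. Both axioms follow. □

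From now on, $\Gamma$ and $N_S$ refer to the system of $CL(G_1,\dots,G_k)$.

**Corollary 3.3:** We have $\Gamma_{V_i}\subseteq G_i$ for all $i$. If $\Delta$ is a coherent system with $\Delta_{V_i}\subseteq G_i$ for all $i$, then $\Delta_S\subseteq\Gamma_S$ for all $S$.

**Proof:** If $ab$ is a nonedge of $G_i$, then $G_i$ represents $(a,V_i-a-b,b)$. This gives the first assertion. By Lemma 3.1(b) and (2.1), the graphoid of $\Delta$ contains every triplet represented in some $G_i$. It therefore contains the closure, so every nonedge of $\Gamma_S$ is a nonedge of $\Delta_S$. □

To show that a triplet is not derivable, we will construct a suitable $\Delta$ by means of the next lemma.

**Lemma 3.4** (the path lemma): For each $S\subseteq U$ let $J_S$ be a graph on a set $\hat S\supseteq S$. Given $c\in S$, put $S'=S-c$. Call $w$ *reached* if $w=c$ or if $J_S$ has a path from $c$ to $w$ with no interior vertex in $S$.

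Suppose that, for all $S$ and $c$, every vertex of $\hat S\cap\hat S'$ whose neighborhoods in $J_S$ and $J_{S'}$ differ is reached. Then the system $\Delta_S=(J_S)^S$ is coherent.

**Proof:** Let $a,b\in S'$, and let $ab$ be an edge of exactly one of $\Delta_S$ and $\Delta_{S'}$. Take a path in $J_S$ or $J_{S'}$ witnessing this edge. Its interior avoids $S'$. If it avoided $c$ and lay in both graphs, it would witness the edge for both $S$ and $S'$.

Follow the path from $a$ to the first vertex $w$ that either equals $c$ or is followed by an edge missing from one of the two graphs. The segment from $a$ to $w$ lies in both graphs, and $w$ is reached. Apart from $a$, the segment has no vertex in $S'$. Hence $a$ is reached, that is, $ac$ is an edge of $\Delta_S$. The same argument applies to $b$. □

## 4. Closure Algorithm for Laminar Lists

In this section and the next, the list is laminar. Order $U$ linearly so that $|I(v)|$ is nonincreasing, and put

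$$L_v=\{u\le v: I(u)\supseteq I(v)\}.$$

If $u,v\in V_i$, then $I(u)$ and $I(v)$ intersect and so are nested. Therefore

$$L_v=\{u\in V_i:u\le v\}\qquad\text{whenever }v\in V_i.$$

In particular, every nonempty $V_i$ is one of the sets $L_v$. Also, if $L_v\ne\{v\}$, then $L_v-v=L_{v^-}$, where $v^-$ is the last element of $L_v-v$.

The algorithm computes one graph on each of the $n$ sets $L_v$.

**Closure Algorithm**

1. For each $v$, initialize $F_v$ to the intersection of all input graphs whose vertex set is $L_v$. If there are none, use the complete graph on $L_v$.

2. Repeat the following while possible. Find $v$ and distinct $a,b\in L_v-v$ such that $v$ is not adjacent in $F_v$ to both $a$ and $b$, and $ab$ is an edge of exactly one of $F_v$ and $F_{v^-}$. Delete that edge.

3. Output the graphs $F_v$.

**Lemma 4.1:** The algorithm can be run in time $O(kn^2+n^3)$, and its output satisfies $\Gamma_{L_v}\subseteq F_v$ for all $v$.

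**Proof:** The ordering and step 1 fit within the bound. Step 2 involves $O(n^3)$ tests $(v,a,b)$, each depending on the status of four pairs. A test has to be repeated only when one of these four edges is deleted. With a work list, each test is thus made at most five times.

The inclusions hold after step 1 by Corollary 3.3. Suppose that they hold before a deletion. Then $v$ is not a common neighbor of $a$ and $b$ in $\Gamma_{L_v}$, and $ab$ is a nonedge of one of $\Gamma_{L_v}$ and $\Gamma_{L_v-v}$. By coherence it is a nonedge of both. So the deletion preserves the inclusions. □

## 5. Membership Algorithm

Let $pa(v)$ be the set of neighbors of $v$ in the output graph $F_v$. Draw an arc $u\to v$ for each $u\in pa(v)$. Arcs point forward in the order, so the resulting digraph is acyclic. Write $ch(a,b)$ for the set of common children of $a$ and $b$.

A set is *ancestral* if it contains the parents of all its members, and $An(S)$ is the least ancestral set containing $S$. Every $L_v$ is ancestral. Call a set *covered* if it lies in some $V_i$. If $S$ is covered, so is $An(S)$.

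**Definition:** Let $A$ be covered and ancestral. The graph $\Phi(A)$ has vertex set $A$. For $a<b$ in $A$, let $v$ be the last element of $\{b\}\cup(A\cap ch(a,b))$. Then $ab$ is a nonedge of $\Phi(A)$ if and only if

$$ab\text{ is a nonedge of }F_v\quad\text{and}\quad L_v\cap ch(a,b)\subseteq A. \tag{5.1}$$

**Membership Algorithm** for $t=(X,Z,Y)$

1. If $XYZ$ is not covered, return *no*.

2. Construct $A=An(XYZ)$ and $\Phi(A)$.

3. Return *yes* if $\Phi(A)$ represents $t$, and *no* otherwise.

Passing to an ancestral set and then testing separation is the idea of the moralization criterion of Lauritzen, Dawid, Larsen and Leimer [3]. Edges that depend on the presence of other vertices also occur in [8]. Condition (5.1) allows for an edge appearing and disappearing repeatedly as common children are added.

**Example:** Take the edgeless graph on $\{a,b\}$, the path $a,c,b$, and the cycle $a,c,b,d,a$. The closure algorithm deletes nothing, and $ch(a,b)=\{c,d\}$. The triplets $(a,\emptyset,b)$, $(a,c,b)$ and $(a,cd,b)$ are accepted. The triplet $(a,d,b)$ is rejected, because $c\in L_d$ lies outside $An(\{a,b,d\})$.

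**Theorem 5.1:** For a laminar list, the membership algorithm returns *yes* if and only if $t\in CL(G_1,\dots,G_k)$.

By (2.1) and (3.1), the theorem follows from the next two lemmas.

**Lemma 5.2:** If $S$ is covered, then $\Gamma_S\subseteq\Phi(An(S))^S$.

**Proof:** By Lemma 3.1(b), it suffices to prove $\Gamma_A\subseteq\Phi(A)$ for every covered ancestral set $A$.

We first show, by induction on $|A|$, that $N_A(c)\subseteq pa(c)$ whenever $c\in A$ has no child in $A$. Let $u$ be the last element of $A$. Then $A\subseteq L_u$, and $N_{L_u}(u)\subseteq pa(u)\subseteq A$ by Lemma 4.1. So $N_A(u)\subseteq pa(u)$ by Lemma 3.1(a). This settles the case $c=u$. If $c\ne u$, it shows that $c$ and $u$ are not adjacent in $\Gamma_A$. Hence $N_A(c)=N_{A-u}(c)\subseteq pa(c)$.

Next let $A'\subseteq A$ be ancestral, let $a,b\in A'$, and suppose that $A-A'$ contains no common child of $a$ and $b$. Remove the elements of $A-A'$ in decreasing order. Each has no child in the current set when it is removed, so the current set stays ancestral. By the previous paragraph, the removed vertex is not a common neighbor of $a$ and $b$. By coherence, $ab$ has the same status in $\Gamma_A$ and $\Gamma_{A'}$.

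Finally, suppose that (5.1) holds. Then $A$, $A\cap L_v$ and $L_v$ are covered ancestral sets containing the same common children of $a$ and $b$. So $ab$ has the same status in $\Gamma_A$ as in $\Gamma_{L_v}$, where it is a nonedge by Lemma 4.1. □

**Lemma 5.3:** If $S$ is covered, then $\Phi(An(S))^S\subseteq\Gamma_S$. Otherwise $\Gamma_S$ is complete.

**Proof:** Let $J_S=\Phi(An(S))$ if $S$ is covered, and let $J_S$ be the complete graph on $S$ otherwise. We show that $\Delta_S=(J_S)^S$ satisfies the hypotheses of Corollary 3.3.

Let $V_i=L_u$, let $a<b$ lie in $V_i$, and take $v$ as in the definition of $\Phi(V_i)$. The second part of (5.1) holds automatically. No vertex of $V_i$ after $v$ is a common child of $a$ and $b$. Since the closure algorithm has stopped, $ab$ has the same status in $F_v$ and $F_u$. Thus $\Delta_{V_i}=F_u\subseteq G_i$.

For coherence we check the hypothesis of Lemma 3.4. It is trivial when $S$ is not covered. Otherwise put $A=An(S)$, $A'=An(S-c)$ and $R=A-A'$. We may assume $R\ne\emptyset$. Every child in $A$ of a vertex of $R$ lies in $R$, because $A'$ is ancestral. Hence every vertex of $R$ has a directed path to $c$ inside $R$, and $R\cap S=\{c\}$.

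*Claim:* For every arc $p\to r$ with $r\in R$, there is a path from $p$ to $r$ in $\Phi(A)$ whose vertices other than $p$ lie in $R$.

We use downward induction on $r$. If $pr$ is an edge of $\Phi(A)$, we are done. Otherwise, since $pr$ is an edge of $F_r$, the vertices $p$ and $r$ have a common child $r'$ in $A$. Then $r'\in R$ and $r'>r$. Joining the paths for $p\to r'$ and $r\to r'$ gives a walk that contains the required path. This proves the claim.

So $R$ is connected in $\Phi(A)$, and every vertex of $A'$ with a neighbor in $R$ is reached. By the claim, this includes every vertex of $A'$ with a child in $R$.

Suppose now that $w\in A'$ has different neighborhoods in $\Phi(A)$ and $\Phi(A')$. Either $w$ has a neighbor in $R$, or some pair $ww'$ in $A'$ changes status. In the latter case $w$ and $w'$ have a common child in $R$, by the definition of $\Phi$. In both cases $w$ is reached. □

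Each pair can be tested for (5.1) in time $O(n)$. Together with Lemma 4.1 this proves the following.

**Theorem 5.4:** For a laminar list of $k$ graphs over $n$ variables, the membership problem is solvable in time $O(kn^2+n^3)$.

## 6. The Derivation Problem for Rule Systems

We now define the problem that will be reduced to membership for three graphs.

**Definition:** A *rule system* has four disjoint finite sets $X_0,X_1,X_2,X_3$ of *flags* and finitely many *predicates*. The flags in $X_i$ have *level* $i$, and each predicate also has a level. Levels are taken modulo 4. A predicate $q$ of level $i$ comes with

* a set $B_q\subseteq X_{i-1}\times X_i$ of *conflicts*;
* a nonempty list of *rules* $(A_1,Q_1),\dots,(A_m,Q_m)$, where $A_j\subseteq X_i$ and the $Q_j$ are pairwise disjoint sets of predicates of level $i-1$.

We say that $q$ *calls* the members of the sets $Q_j$. The *solution* of the system is the least family of sets $P_q\subseteq 2^{X_i}$ such that $\zeta\in P_q$ whenever, for some $j$ and some $\eta\subseteq X_{i-1}$,

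$$A_j\subseteq\zeta,\qquad(\eta\times\zeta)\cap B_q=\emptyset,\qquad\eta\in P_r\ \text{ for all }r\in Q_j. \tag{6.1}$$

**Lemma 6.1:** Given a rule system, a predicate $q$ that is called by some predicate, and a set $\zeta$, it is EXPTIME-hard to decide whether $\zeta\in P_q$.

**Proof:** Every language in EXPTIME is accepted by an alternating Turing machine in polynomial space [1]. We may assume that the machine has a single accepting configuration $u_0$, and that every nonhalting configuration has two successors, possibly equal. For a given input, encode configurations by binary words of one polynomial length.

Let $\rho(u,v,w)$ say that $u$ is universal with successors $v$ and $w$, or that $u$ is existential with a successor $v=w$. Let $Acc$ be the least set that contains $u_0$ and contains $u$ whenever $\rho(u,v,w)$ holds with $v,w\in Acc$. The input is accepted if and only if the initial configuration is in $Acc$. By the usual encoding of circuits, we construct in polynomial time a CNF formula $\varphi(u,v,w,z)$ such that $\rho(u,v,w)$ is equivalent to $\exists z\,\varphi$.

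Let each $X_i$ be a copy of the set of literals over the variables in the tuples $u,v,w,z$. A set of literals is *full* if it contains at least one literal of every variable. It is an *assignment* if it contains exactly one.

A clause can be tested at any level by a predicate with no conflicts and with one rule $(\{\ell\},\emptyset)$ for each literal $\ell$ of the clause. Let $\mathit{Full}_i$ consist of such predicates at level $i$ for all clauses $\alpha\vee\bar\alpha$. Let $\mathit{Sat}$ consist of such predicates at level 3 for the clauses of $\varphi$.

To *tie* a variable $\alpha$ to a variable $\beta$ is to declare the conflicts $(\alpha,\bar\beta)$ and $(\bar\alpha,\beta)$. Tuples are tied coordinatewise. We add five predicates, and associate with each a tuple called its *field*.

| predicate | level | field | ties | rules |
|---|---|---|---|---|
| $t_0$ | 0 | $u$ | every variable to itself | $(\text{the literals of }u=u_0,\ \emptyset)$ and $(\emptyset,\ \mathit{Full}_3\cup\mathit{Sat}\cup\{t_v,t_w\})$ |
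| $t_1$ | 1 | $u$ | $u$ to $u$ | $(\emptyset,\ \mathit{Full}_0\cup\{t_0\})$ |
| $t_2$ | 2 | $u$ | $u$ to $u$ | $(\emptyset,\ \mathit{Full}_1\cup\{t_1\})$ |
| $t_v$ | 3 | $v$ | $u$ to $v$ | $(\emptyset,\ \mathit{Full}_2\cup\{t_2\})$ |
| $t_w$ | 3 | $w$ | $u$ to $w$ | $(\emptyset,\ \mathit{Full}_2\cup\{t_2\})$ |

For each of these predicates $t$, every full $\zeta\in P_t$ contains, in the field of $t$, the literals of some word of $Acc$. We prove this by induction on derivations.

* For the first rule of $t_0$ it is clear.
* In the second rule of $t_0$, the sets $\eta$ and $\zeta$ are full and have no conflict, so they are copies of one assignment. This assignment satisfies $\varphi$ and has $v,w\in Acc$. Hence it has $u\in Acc$.
* In the other four rules, $\eta$ is full, so it contains a word of $Acc$ in the tuple $u$. The ties exclude the opposite literals from the field of $t$ in $\zeta$. Since $\zeta$ is full, it contains that word.

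Conversely, for each $\omega\in Acc$, the set $P_{t_0}$ contains an assignment with $u=\omega$. Once this holds for $\omega$, each of the other four sets $P_t$ contains every assignment with $\omega$ in its field. The statement therefore follows by induction on the definition of $Acc$, taking $\eta$ and $\zeta$ to be copies of one assignment in the rules of $t_0$.

Now let $\zeta$ be an assignment whose tuple $u$ is the initial configuration. Then $\zeta\in P_{t_1}$ exactly when the input is accepted. □

## 7. The Time Complexity of Membership for Three Graphs

**Theorem 7.1:** The membership problem for three graphs with vertex sets $C\cup D$, $C$ and $D$, where $C\cap D=\emptyset$, is EXPTIME-complete under polynomial-time many-one reductions. This holds even for triplets $(a,Z,b)$ in which $a$ and $b$ are single variables.

We first describe the graphs that belong to a rule system. A set of flags will be encoded by leaving these flags out of the triplet. A predicate becomes a row of cliques, and satisfying its $j$-th rule makes it possible to cut the row at the $j$-th gap.

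**Vertices.** The set $U$ is partitioned into *units*. Each flag is a unit by itself, and each predicate $q$ has a unit $K_q$, called its *block*. The *side* $C$ consists of the flags of even level and the blocks of odd level. The side $D$ consists of the other units. Thus a block of level $i$ is on the side of $X_{i-1}$. It is opposite to $X_i$ and to the blocks of levels $i\pm1$.

If $q$ has $m$ rules, $K_q$ is partitioned into *cells* $K_q^0,\dots,K_q^m$. Each block vertex $w$ has a *target* $\tau(w)$, which is a unit on the opposite side. There are two kinds of block vertices.

* Every cell $\gamma$ contains a *hub* $h(\gamma,L)$ with target $L$, for every unit $L$ on the opposite side.
* The $j$-th rule of $q$ has a number of *links*, listed below. A link is a pair of new vertices with a common target. Its left end lies in $K_q^{j-1}$ and its right end in $K_q^j$.

| type | one link for each | target | the ends are attached to |
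|---|---|---|---|
| 1 | $y\in A_j$ | $y$ | $y$ |
| 2 | $(x,y)\in B_q$ | $y$ | $y$ |
| 3 | $r\in Q_j$ | $K_r$ | $h(\gamma,K_q)$ for all cells $\gamma$ of $K_r$ |
| 4 | $r\in Q_j$ | $K_r$ | $h(\gamma,K_q)$, where $\gamma$ is the first cell of $K_r$ for the left end and the last cell for the right end |

**Edges.** The following edges are called *fixed*:

* all pairs within a cell;
* all pairs of flags on opposite sides;
* the edge from $h(\gamma,y)$ to $y$, for each cell $\gamma$ and opposite flag $y$;
* the edge from $h(\gamma,K')$ to $h(\gamma',K)$, for all cells $\gamma\subseteq K$ and $\gamma'\subseteq K'$ of opposite blocks;
* the attachments in the table.

In particular, every cell has a fixed edge to every cell and every flag on the opposite side.

The graph $G$ on $U$ consists of the fixed edges and the links of types 1 and 3. Every neighbor in $G$ of a block vertex lies in its own block or in its target.

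The graph $H$ on $U$ consists of

* all pairs within a cell;
* the links of type 4;
* the edges from both ends of each type 2 link for $(x,y)$ to $x$;
* the edges from both ends of each type 4 link to all flags on their own side.

No edge of $H$ joins the two sides. The three input graphs are $G$ and the restrictions $H_C$ and $H_D$ of $H$ to $C$ and $D$. They can be constructed in polynomial time. As before, $\Gamma$ is the system of their closure.

**Lemma 7.2:** Let $w\in S$ be a block vertex.

(a) If $S$ contains the block of $w$ and $\tau(w)$, then $N_S(w)\subseteq N_G(w)$.

(b) If $S\cap\tau(w)=\emptyset$ and $N_H(w)\subseteq S$, then $N_S(w)\subseteq N_H(w)$.

**Proof:** In (a) we have $N_U(w)\subseteq N_G(w)\subseteq S$, so Lemma 3.1(a) applies.

For (b), assume by symmetry that $w\in C$, and put $T=U-\tau(w)$. In $G$, all neighbors of $w$ and of the vertices of $\tau(w)$ lie in $C\cup\tau(w)$. Hence $N_T(w)\subseteq C$ by Lemma 3.1(b). Lemma 3.1(a) now gives $N_T(w)=N_C(w)\subseteq N_H(w)\subseteq S$, and then $N_S(w)=N_T(w)$. □

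**Lemma 7.3:** Let $q$ have level $i$, let $\zeta\subseteq X_i$, and put $S=U-K_q-\zeta$. Let $e$ be an end of a type 4 link with target $K_q$, and let $w\in N_S(e)$.

(a) If $w$ is on the side of $K_q$, then $w\in X_{i-1}$ and $(w,y)\in B_q$ for some $y\in\zeta$.

(b) If $w$ is a block vertex on the side of $e$, then $w$ is in the cell of $e$ or is an end of a type 4 link with target $K_q$.

**Proof:** (a) Put $T=U-\zeta$. By Lemma 3.1(b), $w$ is adjacent in $\Gamma_T$ to some $p\in K_q\cup\{e\}$. Since $w\notin K_q$, the pair $pw$ is not an edge of $G$. By Lemma 7.2(a), the target of $p$ must then be a flag $y\in\zeta$. Thus $p\in K_q$, and $N_H(p)\subseteq T$ because $\zeta$ is on the other side. By Lemma 7.2(b), $pw$ is an edge of $H$. The only such edges leaving $K_q$ come from type 2 links, so $(w,y)\in B_q$.

(b) If $\tau(w)\ne K_q$, then $\tau(w)\subseteq S$, and $ew$ is an edge of $G$ by Lemma 7.2(a). The neighbors of $e$ in $G$ on its own side all lie in its cell. If $\tau(w)=K_q$ and $w$ is not a type 4 end, then $w$ is a hub or a type 3 end. In that case $N_H(w)$ lies in the cell of $w$, and Lemma 7.2(b) puts $e$ in that cell. □

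**Lemma 7.4:** Let $\zeta\in P_q$, and let $ab$ be a type 4 link with target $K_q$. Then $ab$ is a nonedge of $\Gamma_S$ for $S=U-K_q-\zeta$.

**Proof:** We use induction on the derivation of $\zeta\in P_q$. Let $q$ have level $i$, let $a$ be the left end, and let $j$ and $\eta$ be as in (6.1). Put

$$R=\eta\cup\bigcup_{r\in Q_j}K_r,\qquad T=U-\zeta-R.$$

By Lemma 7.3(a), $N_S(a)$ misses $\eta$, since $\eta$ has no conflict with $\zeta$. By Lemma 7.3(b), it misses the blocks $K_r$. Indeed, they have level $i-1$, while the links with target $K_q$ lie in blocks of level $i+1$. Hence $N_{S-R}(a)=N_S(a)$.

We have $S-R=T-K_q$. By Lemma 3.1(b), it therefore suffices to show that $\Gamma_T$ has no edge between

$$\{a\}\cup K_q^0\cup\dots\cup K_q^{j-1}\qquad\text{and}\qquad K_q^j\cup\dots\cup K_q^m\cup\{b\}.$$

Call such an edge *crossing*. By Lemma 7.2(a), no crossing edge is incident with $a$ or $b$.

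Let $w\in K_q$ be a vertex that is not an end of a type 4 link of rule $j$. If $\tau(w)\subseteq T$, then Lemma 7.2(a) applies to $w$ and $T$. This covers the type 4 links of the other rules, because the sets $Q_1,\dots,Q_m$ are disjoint. Otherwise $\tau(w)$ misses $T$, and Lemma 7.2(b) applies. Indeed, $N_H(w)$ lies in the cell of $w$, except for the flag $x$ when $w$ belongs to a type 2 link for $(x,y)$. In that case $y\in\zeta$, so $x\notin\eta$ and $x\in T$.

A crossing edge at $w$ would therefore be a link of rule $j$ of type 1, 2 or 3. Links of type 2 are in neither $G$ nor $H$. The links of types 1 and 3 of rule $j$ have their targets outside $T$ and are not in $H$. So there is no crossing edge at $w$.

It remains to consider a pair $ee'$ of ends of type 4 links of rule $j$, lying in different cells. Let $\tau(e)=K_r$, and put $S_r=U-K_r-\eta$. If $ee'$ is a link, it is a nonedge of $\Gamma_{S_r}$ by the induction hypothesis. If not, then $\tau(e')\ne K_r$, and $ee'$ is a nonedge of $\Gamma_{S_r}$ by Lemma 7.3(b).

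The set $S_r-T$ consists of $\zeta$ and the other blocks called by rule $j$. It lies on the side of $K_r$ and contains no flag of level $i-2$. By Lemma 7.3(a), applied to $r$, it misses $N_{S_r}(e)$. Thus $N_T(e)=N_{S_r}(e)$, and $ee'$ is a nonedge of $\Gamma_T$. □

For the converse we construct a coherent system from the solution $(P_q)$. Fix $S\subseteq U$. A cell or block is *met* if it intersects $S$. A cell is *vacant* if it is not met although its block is. A predicate $q$ of level $i$ is *true* if $X_i-S\in P_q$, and *false* otherwise.

Let $E_S$ be the graph on $U$ consisting of the fixed edges and the following edges.

| type | the link is an edge iff | further edges |
|---|---|---|
| 1, for $y$ | $y\in S$ | none |
| 2, for $(x,y)$ | $x\notin S$ and $y\notin S$ | if $y\notin S$, both ends are joined to $x$ |
| 3, for $r$ | $K_r$ is met | none |
| 4, for $r$ | $K_r$ is not met and $r$ is false | an end attached to a cell of $K_r$ that is not met is joined to all flags on the end's own side |

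We also use *extra* edges. A vertex $w$ is joined to a flag $z\ne w$ by an extra edge if $w$ has an $E_S$-neighbor in a vacant cell on the side opposite to $z$.

Let $\hat S$ be the union of the flags in $S$, the cells that are met, and the vacant cells of false predicates. Let $J_S$ be the graph on $\hat S$ formed by the edges of $E_S$ and the extra edges that have both ends in $\hat S$.

We need two observations.

**(i)** *If $q$ is false, then $K_q$ is connected in $E_S$.* For $\zeta=X_i-S$ and $\eta=X_{i-1}-S$, every rule of $q$ violates one of the three conditions in (6.1). A violation of the first makes a type 1 link of that rule an edge. A violation of the second does so for a type 2 link, and a violation of the third for a link of type 3 or 4.

**(ii)** *If some vacant cell is opposite to a flag $c\in S$, then $c$ is adjacent in $J_S$ to all other flags in $S$.* The edge is fixed for flags on the other side, and extra for flags on the side of $c$.

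**Lemma 7.5:** The system $\Delta_S=(J_S)^S$ is coherent.

**Proof:** We check the hypothesis of Lemma 3.4. Let $c\in S$ and $S'=S-c$. Call an edge *switched* if it belongs to exactly one of $E_S$ and $E_{S'}$. A vertex of $\hat S\cap\hat S'$ can have different neighborhoods in $J_S$ and $J_{S'}$ for only three reasons.

(A) It is an end of a switched edge.

(B) In one of the two graphs it is adjacent to a vertex that is missing from the other.

(C) It is an end of a pair $wz$ in $\hat S\cap\hat S'$ that lies in neither $E_S$ nor $E_{S'}$ and is an extra edge for exactly one of $S$ and $S'$.

In (C) we let $z$ be the flag and $\delta$ the vacant cell from the definition of an extra edge. We must show that both $w$ and $z$ are reached.

*Case 1: $c$ is a flag.* The same cells are met, and the same cells are vacant, for $S$ and $S'$.

(A) We check that both ends of every switched edge are adjacent to $c$ in $E_S$. There are three possibilities.

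* The edge is a link of type 1 or 2 with target $c$, or a further edge of such a link. Each of its ends is attached to $c$ or is a flag opposite to $c$.
* The edge is a type 2 link for $(c,y)$. Then $y\notin S$, so both ends are joined to $c$.
* The edge is a type 4 link for a predicate $r$ whose truth value changes. Then $K_r$ is not met and $c$ is on the side of the link, so both ends are joined to $c$.

(B) The neighbors of $c$ in $J_S$ are reached. Any other vertex missing from one graph lies in a vacant cell $\delta$ of a predicate whose truth value changes. This cell is opposite to $c$. Let $w\in\hat S\cap\hat S'$ be adjacent to $\delta$ in one of the graphs. If $w$ is a flag, it is reached by (ii). If not, the edge in question lies in $E_S$ or is switched. In the first case $wc$ is an extra edge for $S$. In the second case (A) applies.

(C) Since $\delta$ is vacant for both sets, the edge from $w$ into $\delta$ is switched. So $w$ is reached by (A). If $z$ is opposite to $c$, then $cz$ is fixed. Otherwise $\delta$ is opposite to $c$, and $z$ is reached by (ii).

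*Case 2: $c$ lies in a cell $\gamma$ of a block $K_q$.* No truth value changes. If $S'$ meets $\gamma$, then $J_S=J_{S'}$. So assume $\gamma\cap S=\{c\}$.

Put $W=K_q$ if $q$ is false and $K_q\cap S=\{c\}$, and put $W=\gamma$ otherwise. Then $\hat S'\subseteq\hat S$ and $\hat S-\hat S'\subseteq W\subseteq\hat S$. The set $W$ is connected in $J_S$, by (i) or because it is a cell, and $W\cap S=\{c\}$. Hence every vertex that lies in $W$ or is adjacent to $W$ in $J_S$ is reached. This disposes of (B).

(A) A switched edge is of one of three kinds.

* It is a type 3 link with target $K_q$. Both ends are attached to $\gamma$.
* It is a type 4 link with target $K_q$. This can happen only when $W=K_q$, and then both ends are attached to $W$.
* It joins a type 4 end attached to $\gamma$ to a flag opposite to $\gamma$. Both of these vertices are adjacent to $\gamma$.

So the ends of switched edges are reached whenever they lie in $\hat S$. Note also that all these ends are on the side opposite to $\gamma$.

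(C) Suppose first that $\delta$ is vacant for both sets. Then the edge from $w$ into $\delta$ is switched, so $w$ is reached and $\delta$ is opposite to $\gamma$. Some hub of $\gamma$ has a fixed edge into $\delta$, and hence an extra edge to $z$ in $J_S$. So $z$ is reached.

Otherwise $\delta$ is vacant for only one of the sets, so it is a cell of $K_q$. Then $z$ has a fixed edge into $\gamma$ and is reached. If $\delta=\gamma$, the edge from $w$ into $\gamma$ is not switched, so $w$ is reached.

If $\delta\ne\gamma$, then $\delta$ is vacant for $S$ and $K_q\cap S=\{c\}$. Thus $K_q$ misses $\hat S'$, and $w\notin K_q$. The vertex $w$ is neither a flag on the side of $K_q$ nor a type 4 end attached to $\delta$, since in both cases $wz$ would lie in $E_S$. The remaining $E_S$-neighbors of $\delta$ outside $K_q$ are opposite flags, hubs with target $K_q$, and type 3 ends with target $K_q$. Each of these has a fixed edge into every cell of $K_q$, including $\gamma$. So $w$ is reached. □

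**Lemma 7.6:** Let $q$ have level $i$, let $\zeta\subseteq X_i$ with $\zeta\notin P_q$, and let $ab$ be a type 4 link with target $K_q$. Then $ab$ is an edge of $\Gamma_S$ for $S=U-K_q-\zeta$.

**Proof:** For each of the sets $U$, $C$ and $D$, no cell is vacant and every cell that is met is contained in the set. For $U$, the table gives exactly the links of types 1 and 3, so $\Delta_U=G$.

For $C$, consider the links inside $C$. None of type 1 or 3 is an edge, because their targets lie in $D$. None of type 2 is an edge, because its flag $x$ lies in $C$. All the remaining edges of $E_C$ inside $C$ belong to $H$. Thus $\Delta_C\subseteq H_C$, and likewise $\Delta_D\subseteq H_D$.

By Lemma 7.5 and Corollary 3.3, $\Delta_S\subseteq\Gamma_S$ for all $S$. For the given $S$, the block $K_q$ is not met and $q$ is false. So $ab$ is an edge of $E_S$, and hence of $\Delta_S$. □

**Proof of Theorem 7.1:** There are at most $4^n$ triplets, so the closure of any list of graphs can be computed in exponential time.

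For hardness, take an instance of the problem in Lemma 6.1 and construct $G$, $H_C$ and $H_D$. Since $q$ is called by some predicate, there is a type 4 link $ab$ with target $K_q$. By Lemmas 7.4 and 7.6,

$$\zeta\in P_q\iff\bigl(a,\ U-K_q-\zeta-\{a,b\},\ b\bigr)\in CL(G,H_C,H_D).\qquad\square$$

## 8. The Dichotomy

**Definition:** An *overlap pattern* is a family $\Pi$ of nonempty subsets of $\{1,\dots,k\}$. The *membership problem for $\Pi$* is the membership problem restricted to lists $G_1,\dots,G_k$ in which $I(v)\in\Pi$ for every variable $v$.

Thus $\Pi$ specifies which regions of the Venn diagram of the vertex sets may be occupied. The sizes of these regions and the edges of the graphs are unrestricted.

**Theorem 8.1:** Let $\Pi$ be a fixed overlap pattern. If $\Pi$ is laminar, the membership problem for $\Pi$ is solvable in time $O(n^3)$. Otherwise it is EXPTIME-complete and has no polynomial-time algorithm.

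**Proof:** The laminar case follows from Theorem 5.4. Otherwise there are $I,I'\in\Pi$ for which $I\cap I'$, $I-I'$ and $I'-I$ are all nonempty. Given graphs $G$, $H_C$ and $H_D$ as in Section 7, put

* $G_i=G$ for $i\in I\cap I'$;
* $G_i=H_C$ for $i\in I-I'$;
* $G_i=H_D$ for $i\in I'-I$.

Let the remaining graphs have no vertices. Then $I(v)=I$ for $v\in C$ and $I(v)=I'$ for $v\in D$, and the closure is unchanged. Hardness and the upper bound now follow from the proof of Theorem 7.1. Finally, $\mathrm{P}\ne\mathrm{EXPTIME}$ by the time hierarchy theorem [2]. □

Every family of nonempty subsets of $\{1,2\}$ is laminar, while the family of all nonempty subsets of a larger set is not. This gives our last statement.

**Corollary 8.2:** For fixed $k$, the membership problem for $k$ arbitrary undirected graphs is solvable in polynomial time if and only if $k\le2$.
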